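# The stochastic three-term conjugate gradient method with sampled line search: a quasi-polynomial rate that is sharp for batch size one

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SATCG method of Ouyang et al. (2024) combines the SAGA estimator, a three-term conjugate gradient direction and a backtracking test on the sampled loss. It was claimed to converge linearly under the Polyak–Łojasiewicz (PL) condition. We determine what can be guaranteed once the line search is made well defined. For smooth PL sums with a unique minimizer and a small enough first trial step, the expected error after $s$ iterations is at most $\exp(-c\log^2 s)$ for large $s$. For batch size one, at least three samples and direction parameters with $\mu_1+\mu_2>1$, we prove a matching dimension-free worst-case lower bound, provided the PL constant is large enough. Reaching accuracy $\varepsilon$ then takes $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$ iterations. In the same setting, removing the conjugate terms leaves at best a polynomial rate. For every batch size below the full batch, planar examples rule out any rate, relative to the initial error, that depends only on the smoothness and PL constants, the sample size and the parameters of the method.

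**Keywords** Empirical risk minimization · Stochastic conjugate gradient · Line search · Lower bounds

## 1 Introduction

Many learning tasks require minimizing an empirical risk

$$F(\omega)=\frac1m\sum_{i=1}^m F_i(\omega),\tag{1.1}$$

where $F_i$ is the loss of sample $i$. Variance reduced methods such as SAGA (Defazio et al. 2014) use only a few samples per iteration. With a suitable fixed step they converge linearly under the PL condition (Reddi et al. 2016), and the optimal oracle complexity of this class is now known (Peng et al. 2026).

To avoid tuning the step, one would like to find it by a line search on the sampled loss. For stochastic gradient descent this works under interpolation, that is, when all the $F_i$ are stationary at the solution (Vaswani et al. 2019). Lapucci and Pucci (2026) study how to add momentum in that regime. Without interpolation, Dubois-Taine et al. (2022) give a one-dimensional example in which a sampled Armijo test prevents the variance reduced method SVRG from converging. That is the closest earlier result known to us. Its mechanism is that steps too long for the curvature are accepted, which a small first trial step prevents. The obstruction studied here comes from short steps, and it persists however small the first trial step is.

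### 1.1 Conjugate gradient method

Jin et al. (2018) and Kou and Yang (2022) combined conjugate gradient directions with variance reduction and line searches. They obtained linear rates under strong convexity and further assumptions on the iteration. Ouyang et al. (2024) proposed SATCG, which damps the three-term direction of Zhang et al. (2007) and modifies a line search of Dai (2002). Their Theorem 3.3 asserts

$$E[F(\omega_s)-F_*]\le T\xi^s\,[F(\omega_0)-F_*],\qquad \xi<1,\tag{1.2}$$

where $T$ and $\xi$ depend only on the smoothness constant, the PL constant and the parameters of the method. The argument carries a positive lower bound on the step size over from the deterministic line search to the sampled one. We show that this step bound and (1.2) both fail, and we find a rate that does hold.

## 2 Inspiration and algorithm

Write $F_C=|C|^{-1}\sum_{i\in C}F_i$. The method stores one gradient $T_i$ per sample, with mean $\bar T$. For a batch $C_s$ of size $b$ it forms

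$$G_s=\frac1b\sum_{i\in C_s}\big(\nabla F_i(\omega_s)-T_i\big)+\bar T.\tag{2.1}$$

With $Y_s=G_s-G_{s-1}$ and $\mu_1,\mu_2>0$, the direction is

$$P_s=-G_s+B_sP_{s-1}-O_sY_s,\qquad B_s=\frac{G_s^TY_s}{D_s},\quad O_s=\frac{G_s^TP_{s-1}}{D_s},\tag{2.2}$$

$$D_s=\mu_1\|Y_s\|\|P_{s-1}\|+\mu_2\|Y_s\|\|G_s\|+\|G_{s-1}\|^2 .$$

We set $P_s=-G_s$ if $D_s=0$. Expanding (2.2) gives the sufficient descent and trust region properties (Ouyang et al. 2024, Theorem 3.1):

$$G_s^TP_s=-\|G_s\|^2,\qquad \|G_s\|\le\|P_s\|\le\Gamma\|G_s\|,\qquad \Gamma=1+2/\mu_1.\tag{2.3}$$

By (2.3), the first condition of their line search reads

$$F_{C_s}(\omega_s+\alpha P_s)\le F_{C_s}(\omega_s)-\min\{\eta_1\alpha,\eta_2\alpha^2\}\|G_s\|^2,\tag{2.4}$$

where $\eta_1,\eta_2\in(0,1)$. As in their convergence proof, the test uses the same batch as the estimator. The trial steps are $\bar\alpha t^k$, $k\ge0$, with $t\in(0,1)$ and $\bar\alpha\in(0,1]$. The original method has $\bar\alpha=t$.

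Two points must be settled before the method can run.

First, their second condition is equivalent to

$$\sigma_1\|P_{s+1}\|^2\le(1-\sigma_2)\|G_{s+1}\|^2.\tag{2.5}$$

For positive $\sigma_1,\sigma_2$ in the printed range $\sigma_1+\sigma_2>1$, this contradicts (2.3) unless $G_{s+1}=0$. If $\sigma_2+\Gamma^2\sigma_1\le1$, it always holds. We therefore omit it. Our lower bounds remain valid when it is imposed with any $\sigma_1+\sigma_2<1$ (Remark 4.1).

Second, $P_s$ need not be a descent direction for $F_{C_s}$, so (2.4) may have no solution. We then take a null step.

**Algorithm 1** SATCG

1. Set $T_i=\nabla F_i(\omega_0)$, $C_0=\{1,\dots,m\}$, $G_0=\nabla F(\omega_0)$, $P_0=-G_0$ and $s=0$.
2. Let $\alpha_s$ be the largest trial step satisfying (2.4), or $0$ if there is none.
3. Set $\omega_{s+1}=\omega_s+\alpha_sP_s$ and increase $s$ by one.
4. Draw a uniform $b$-subset $C_s$ independently of the past, and compute (2.1) and (2.2).
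5. Set $T_i=\nabla F_i(\omega_s)$ for $i\in C_s$ and return to step 2.

Near the solution, the sample gradients can be much larger than $\nabla F$. A slight correlation between $P_s$ and $C_s$ can then make every batch reject every useful step. The third term of (2.2) works against this: to first order it replaces $-G_s$ by $-G_{s-1}$, which does not depend on $C_s$. Continued rejection therefore requires an error that grows geometrically along some sequence of batches. Both our upper and lower bounds come from balancing this growth against the probability of that sequence.

Section 3 proves the upper bound, Section 4 constructs the examples, and Section 5 concludes.

### 2.1 Contribution

◇ For every batch size and a small enough $\bar\alpha$, we prove the rate $\exp(-c\log^2s)$ on smooth PL sums with a unique minimizer (Theorem 3.1). We assume neither interpolation nor a lower bound on the steps.

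◇ For $b=1$, $m\ge3$, $\mu_1+\mu_2>1$ and a large enough PL constant, we show that this rate is sharp up to the constant $c$ (Theorem 4.1). The published values $\mu_1=2$, $\mu_2=5$ are covered. In this setting the conjugate terms give a superpolynomial worst-case gain (Theorem 4.3).

◇ For every $b<m$, we disprove (1.2) with planar problems on which no line search fails during the stall (Theorem 4.2).

## 3 Features and convergence of SATCG

**Assumption 3.1** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 3.2** $F$ has a unique minimizer $\omega_*$, with value $F_*$, and $F(\omega)-F_*\le2\Omega\|\nabla F(\omega)\|^2$ for all $\omega$.

Let $\mathcal P(L,\Omega,\zeta,\Delta)$ be the class of problems, in any finite dimension, that satisfy these assumptions together with

$$\max_i\|\nabla F_i(\omega_*)\|\le\zeta,\qquad F(\omega_0)-F_*\le\Delta .$$

Unless stated otherwise, constants (including those in $O(\cdot)$) may depend on $L,\Omega,\zeta,\Delta,m,b$ and the parameters of the method, but not on the dimension. Put $p=b/m$ and $M=\binom mb$.

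The PL condition implies $\|\omega-\omega_*\|\le4\Omega\|\nabla F(\omega)\|$ (Karimi et al. 2016, Theorem 2 and its proof). Hence

$$\|\nabla F_i(\omega)\|\le\zeta+4\Omega L\|\nabla F(\omega)\|.\tag{3.1}$$

**Lemma 3.1** *If $D_s>0$, then*

$$P_s=-G_{s-1}-\lambda_sY_s+B_sP_{s-1},\tag{3.2}$$

$$\lambda_s=\frac{\mu_1\|Y_s\|\|P_{s-1}\|+\mu_2\|Y_s\|\|G_s\|+Y_s^TP_{s-1}}{D_s}.\tag{3.3}$$

*Proof* Substituting $G_s=G_{s-1}+Y_s$ in (2.2) gives (3.2) with $\lambda_s=1+O_s$. By (2.3), $G_s^TP_{s-1}=-\|G_{s-1}\|^2+Y_s^TP_{s-1}$, which gives (3.3). ∎

Let $E_s$ denote expectation given the history before $C_s$ is drawn. Using the table at that moment, define

$$\delta_i=\nabla F_i(\omega_s)-T_i,\qquad H_s=\frac1m\sum_i\|\delta_i\|^2,$$

$$V_s=F(\omega_s)-F_*+\frac{4\bar\alpha\Gamma^2}{p}H_s,\qquad Q_s=\alpha_s\|G_s\|^2+H_s .$$

The next lemma is the usual Lyapunov argument for SAGA (compare Reddi et al. 2016), arranged to allow steps that depend on the batch.

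**Lemma 3.2** *Suppose Assumption 3.1 holds and*

$$\bar\alpha\le\frac{b}{7mL\Gamma^2}.\tag{3.4}$$

*Then $E_sV_{s+1}\le V_s-c_1E_sQ_s$ for all $s\ge0$, where $c_1=\min\{1/4,\bar\alpha\Gamma^2\}$.*

*Proof* Put $e_s=G_s-\nabla F(\omega_s)$. This is the batch mean of the $\delta_i$ minus their full mean, so $E_s\|e_s\|^2\le H_s$. Smoothness, (2.3) and (3.4) give

$$\begin{aligned}F(\omega_{s+1})-F(\omega_s)&\le-\alpha_s\|G_s\|^2+\alpha_s\Gamma\|e_s\|\|G_s\|+\tfrac12L\Gamma^2\alpha_s^2\|G_s\|^2\\&\le-\tfrac12\alpha_s\|G_s\|^2+\bar\alpha\Gamma^2\|e_s\|^2 .\end{aligned}$$

The new table error of sample $i$ is $\delta_i\mathbf 1_{i\notin C_s}+\nabla F_i(\omega_{s+1})-\nabla F_i(\omega_s)$. Young's inequality with weights $1+p/2$ and $1+2/p$ yields

$$E_sH_{s+1}\le(1-p/2)H_s+\frac3pL^2\Gamma^2\bar\alpha\,E_s\big[\alpha_s\|G_s\|^2\big].$$

Multiply this by $4\bar\alpha\Gamma^2/p$, add the expectation of the previous bound, and use $12\bar\alpha^2L^2\Gamma^4/p^2\le1/4$. For $s=0$ the same bounds hold because $H_0=0$. ∎

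The main step is to show that some short sequence of batches always makes progress.

**Lemma 3.3** *There is a constant $k_0$ such that the following holds on $\mathcal P(L,\Omega,\zeta,\Delta)$. Let $k\ge k_0$ and $s\ge1$, and fix a history with $g=\|\nabla F(\omega_s)\|\ge e^{-k^2/2}$. Then some choice of $C_s,\dots,C_{s+2k+1}$ gives*

$$\max_{s\le r\le s+2k+1}Q_r\ge e^{-4k}g^2 .$$

*Proof* Put $\nu=e^{-2k}$ and $a_C=\nabla F_C(\omega_s)$ for $|C|=b$. Choose $C_s$ arbitrarily, and then let each $C_{r+1}$ maximize $a_C^TG_r$. Suppose that $Q_r<\nu^2g^2$ for all $s\le r\le s+2k+1$.

*The iterates barely move.* The bound on $H_r$ gives $\|G_r-\nabla F(\omega_r)\|\le2\sqrt m\,\nu g$. If $\|\omega_r-\omega_s\|\le\nu g$, then for large $k$

$$\|G_r-\nabla F(\omega_s)\|\le(2\sqrt m+L)\nu g\le g/2.\tag{3.5}$$

It follows that $\alpha_r\le4\nu^2$ and $\|\omega_{r+1}-\omega_r\|\le2\Gamma\nu^2g$. Since $2\Gamma(2k+2)\nu\le1$ for large $k$, induction proves these bounds throughout the window. By (2.2) and (3.3),

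$$|\lambda_r|+|B_r|=O(\nu),\qquad s<r\le s+2k+1.\tag{3.6}$$

*The sampled slopes are almost nonnegative.* Some trial step $\alpha'\in(\nu,\nu/t]$ exceeds $\alpha_r$ and was therefore rejected. By (2.4) and smoothness,

$$\nabla F_{C_r}(\omega_r)^TP_r\ge-\alpha'(\eta_2+L\Gamma^2/2)\|G_r\|^2 .$$

Since $\|\nabla F_{C_r}(\omega_r)-a_{C_r}\|\le L\nu g$, we obtain

$$a_{C_r}^TP_r\ge-O(\nu)g^2.\tag{3.7}$$

*This forces geometric growth.* Define the seminorm $[v]=\max_C|a_C^Tv|/g^2$. The $M$ numbers $a_C^TG_r/g^2$ have mean at least $1/2$ by (3.5). Thus $[G_r]\ge1/2$, and the largest of these numbers is at least $[G_r]/M$.

For $s\le r\le s+2k$ put $Z_r=[G_{r+1}]+[P_r]$. Insert (3.2) in (3.7) at time $r+1$ and use the choice of $C_{r+1}$:

$$-O(\nu)\le-[G_r]/M+O(\nu)\big([G_r]+Z_r\big).$$

Because $[G_r]\ge1/2$, for large $k$ this gives $[G_r]=O(\nu)Z_r$. Then (3.2) and (3.6) give $[P_{r+1}]=O(\nu)Z_r$. Consequently, for a constant $c_2$,

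$$Z_r\le c_2\nu\max\{Z_{r-1},Z_{r+1}\},\qquad s<r<s+2k .$$

By (3.1), every $Z_r$ is $O(e^{k^2/2})$. Applying the last inequality $k$ times from the middle of the window gives

$$\tfrac12\le Z_{s+k}\le(c_2e^{-2k})^k\,O(e^{k^2/2}),$$

which is false for large $k$. ∎

**Theorem 3.1** *Let $1\le b\le m$ and suppose (3.4) holds. There are constants $c>0$ and $s_0$ such that, on every problem in $\mathcal P(L,\Omega,\zeta,\Delta)$, Algorithm 1 satisfies*

$$E[F(\omega_s)-F_*]\le\exp(-c\log^2s),\qquad s\ge s_0 .$$

*Proof* Fix $k\ge k_0$ and put $n=2k+2$. The sequence in Lemma 3.3 has probability $M^{-n}$. So for every history and $s\ge1$,

$$E_s\sum_{r=s}^{s+n-1}Q_r\ge M^{-n}e^{-4k}\big(\|\nabla F(\omega_s)\|^2-e^{-k^2}\big).$$

The left side is also at least $H_s$. By Assumption 3.2, $V_s\le A(\|\nabla F(\omega_s)\|^2+H_s)$ for a constant $A$. Averaging the two lower bounds and applying Lemma 3.2,

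$$EV_{s+n}-Ae^{-k^2}\le(1-\pi_k)\big(EV_s-Ae^{-k^2}\big),\qquad \pi_k=\frac{c_1M^{-n}e^{-4k}}{2A}.$$

For large $k$ we have $e^{-c_3k}\le\pi_k\le1$ with a constant $c_3$. Since $EV_s$ is nonincreasing and $V_0\le\Delta$,

$$EV_s\le\Delta\exp\!\big(-e^{-c_3k}\lfloor(s-1)/n\rfloor\big)+Ae^{-k^2}.$$

Take $k=\lfloor\log s/(2c_3)\rfloor$. The exponent in the first term then has size at least a constant times $\sqrt s/\log s$, and the second term gives the claim. ∎

**Remark 3.1** Suppose the steps are forced to lie in $[\alpha_{\min},\bar\alpha]$ with $\alpha_{\min}>0$, overriding the test when necessary. Then $E_sQ_s\ge\alpha_{\min}\|\nabla F(\omega_s)\|^2+H_s$, and Lemma 3.2 gives linear convergence under (3.4). The slowdown in the next section is therefore caused by obeying the test.

## 4 Applications of the algorithm to worst-case models

We first prescribe the iterates and then fit smooth functions to them, as Powell (1984) and Cartis et al. (2010) did for deterministic methods. Here a whole tree of sample histories has to be fitted.

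Fix a smooth radial function $\psi$ with $0\le\psi\le1$, equal to $1$ for $\|\xi\|\le1/2$ and to $0$ for $\|\xi\|\ge1$. Its first two derivatives are bounded independently of the dimension. Let $x,y$ be the first two coordinates, with unit vectors $e_x,e_y$. For $\ell,\rho>0$ put

$$\Phi(\omega)=\frac\ell2\|\omega\|^2-\frac\ell2\|\omega-\rho e_x\|^2\,\psi\Big(\frac{\omega-\rho e_x}{r_0\rho}\Big).$$

Choose the absolute constant $r_0\le1/4$ so small that $\|\nabla\Phi(\omega)-\ell\omega\|\le\ell\|\omega\|/10$. We also have $\|\nabla^2\Phi\|\le c_0\ell$ for an absolute constant $c_0$. On the ball $\mathcal B$ with center $\rho e_x$ and radius $r_0\rho/2$, the function $\Phi$ is affine with gradient $ge_x$, where $g=\ell\rho$. We always take $\ell\le r_0/16$.

**Lemma 4.1** *Let $F=\Phi+R$, where $R$ is smooth, supported in $\mathcal B$, and $\|\nabla R\|\le g/20$. Then $F(\omega)\ge0.4\,\ell\|\omega\|^2$, and Assumption 3.2 holds with $\omega_*=0$, $F_*=0$ and $\Omega=1/(2\ell)$.*

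*Proof* We have $\|\nabla F(\omega)-\ell\omega\|\le\ell\|\omega\|/5$ everywhere. Integration along rays gives $0.4\,\ell\|\omega\|^2\le F(\omega)\le0.6\,\ell\|\omega\|^2$, while $\|\nabla F(\omega)\|^2\ge0.64\,\ell^2\|\omega\|^2$. ∎

Near a point $\omega^\circ\in\mathcal B$ we use *local coordinates*: write $\omega=\omega^\circ+g\xi$ and divide all losses by $g^2$. This divides gradients and directions by $g$. It leaves Hessians and accepted step sizes unchanged.

### Test model 1

**Theorem 4.1** *Let $b=1$, $m\ge3$, $\mu_1+\mu_2>1$, $\bar\alpha\in(0,1]$ and $L,\zeta,\Delta>0$. There are constants $\Omega_0$ and $c'$ with the following property. For every large $N$, some problem in $\mathcal P(L,\Omega_0,\zeta,\Delta)$, of dimension at most $m(N+1)$ and with initial error exactly $\Delta$, satisfies*

$$\Pr\Big\{\min_{s\le N}\,[F(\omega_s)-F_*]\ge\exp(-c'\log^2N)\Big\}\ge1-\frac1N .$$

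*Proof* Asymptotic notation refers to $N\to\infty$. We start from

$$F_1=m\Phi+\zeta y,\qquad F_2=-\zeta y,\qquad F_j=0\quad(j\ge3),$$

and from $\omega_0=x_0e_x$ with $x_0=\sqrt{2\Delta/\ell}$. The number $\ell$ is small in terms of $m,L,\eta_1$; in particular $mc_0\ell\le L/2$. We set $\Omega_0=1/(2\ell)$ and $g=\zeta/S$, where $S\to\infty$ is chosen in Step 3.

**Step 1: reaching $\mathcal B$.** Put $\varphi(x)=\Phi(xe_x)$. While the iterates lie on the $x$-axis, the terms $\pm\zeta y$ cancel in (2.1). All estimators are then multiples of $e_x$, and (2.2) gives $P_s=-G_s$. Samples $j\ge2$ give null steps, because their losses are constant on the axis.

We claim that the initial iteration and each draw of sample 1 accept $\bar\alpha$. The successive distinct iterates are then given by

$$x_{n+1}=x_n-\bar\alpha\gamma_n,\qquad\gamma_0=\varphi'(x_0),\qquad\gamma_n=m\varphi'(x_n)-(m-1)\varphi'(x_{n-1}).$$

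For small $\ell$, induction gives $0.8\,\ell x_n\le\gamma_n\le1.2\,\ell x_n$, since

$$|\gamma_n-\varphi'(x_n)|\le1.2\,mc_0\ell^2x_{n-1}\le0.1\,\ell x_n .$$

Such a move decreases $F_1$ by at least $0.9\,m\ell x_{n+1}\bar\alpha\gamma_n\ge\bar\alpha\gamma_n^2$. The initial move decreases $F$ by at least $(1-c_0\ell/2)\bar\alpha\gamma_0^2\ge\eta_1\bar\alpha\gamma_0^2$. This proves the claim.

Let $\omega^\circ$ be the first point $x_ne_x$ with $x_n\le\rho$. This point is deterministic and is reached almost surely. Its two predecessors lie in $\mathcal B$, and so does the ball of radius $4\bar\alpha g$ around it. In local coordinates at $\omega^\circ$, the losses on that ball are, up to constants,

$$A_1=mx+Sy,\qquad A_2=-Sy,\qquad A_j=0\quad(j\ge3).$$

On arrival, the last estimator is $e_x$, the last direction is $-e_x$, and $T_j=\nabla A_j$.

**Step 2: prescribing the next $N$ iterations.** Let $\alpha$ be the trial step in $(tN^{-2},N^{-2}]$, and put

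$$\nu=\alpha^2,\qquad\tau=\eta_2\alpha/\sqrt t,\qquad K=3\lceil2m^3\log N\rceil .$$

The remaining coordinates are $z_{j,n}$, with unit vectors $e_{j,n}$, for $1\le j<m$ and $0\le n\le N$. We set $z_{m,n}=0$ and $e_{m,n}=0$.

Call a word $h$ over $\{1,\dots,m\}$ of length at most $N$ *good* if every block of $K$ consecutive letters contains three consecutive letters $m$. Prefixes of good words are good. A random word of length $N$ fails to be good with probability at most $N(1-m^{-3})^{K/3}\le1/N$.

We assign a point $\xi_h$ and a state of the algorithm to each good word, starting with $\xi_\emptyset=0$. At a word $h$ of length $n$, prescribe

$$\nabla F_j(\xi_h)=\nabla A_j+\tau e_x+\nu e_{j,n}+u_{j,h}e_y,\tag{4.1}$$

where the numbers $u_{j,h}$ are chosen below. For each next sample $j$, compute $G$ and $P$ from (2.1) and (2.2), update the table, and put $\xi_{hj}=\xi_h+\alpha P$.

Write $G^-,P^-$ for the preceding estimator and direction. As long as all $|u_{j,h}|\le\nu$, each table entry is $\nabla A_j+O(\alpha)$. Lemma 3.1 then gives, uniformly in $h$,

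$$G=e_x+O(\alpha),\qquad P=-e_x+O(\alpha),\qquad|\lambda|+|B|=O(\alpha).\tag{4.2}$$

In particular $\xi_h=-n\alpha e_x+o(\alpha)$. If $j<m$, the $e_{j,n}$ component of $Y$ equals $\nu$. The numerator in (3.3) is at least $(\mu_1+\mu_2-1-o(1))\|Y\|$. So for a constant $c_4>0$,

$$\lambda\ge c_4\nu\qquad(j<m).\tag{4.3}$$

**Step 3: choosing $u_{j,h}$.** Choosing $u_{j,h}$ is equivalent to choosing the component $w=G_y$, because

$$u_{j,h}=(T_j-\nabla A_j)_y+w-\bar T_y.\tag{4.4}$$

We arrange that

$$\nabla A_j^TP=0\quad\text{when sample }j\text{ is drawn}.\tag{4.5}$$

Put $W_h=\max\{|G^-_y|,|P^-_y|,|\bar T_y|,1/S\}$. By (3.2),

$$P_y=-\lambda w-(1-\lambda)G^-_y+BP^-_y .$$

For $j=1,2$, equation (4.5) therefore has the form $\lambda(w)w=\chi(w)$, where both functions are continuous and $\chi=O(W_h)$. By (4.3) and the intermediate value theorem, it has a solution with $|w|=O(W_h/\nu)$.

For $j\ge3$, equation (4.5) holds automatically, and we take $w=-(m-1)\bar T_y$. In every case the new value of $\bar T_y$ is $(1-1/m)\bar T_y+w/m$. Hence there is a constant $c_5\ge1$ such that

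$$W_{hj}\le c_5W_h/\nu .$$

Three consecutive draws of sample $m$ reset $W$ to $1/S$. The first makes $\bar T_y=0$. The second has $w=0$ and $G=\bar T$, and leaves the table unchanged. The third has $G=\bar T$ again, so $Y=0$ and $P=-G$.

Since $W_\emptyset=1/S$, every good word satisfies $W_h\le(c_5/\nu)^K/S$. Choose

$$S=(c_5/\nu)^{K+1}\nu^{-4}.$$

Then every value of $w$ considered above has $|w|\le\nu^4$, and (4.4) gives $|u_{j,h}|\le2(n+1)\nu^4\le\nu$. By induction on the length of $h$, this justifies the use of (4.2) and (4.3). Note that $\log S=O(\log^2N)$.

**Step 4: different histories give separated points.** Points of words with different lengths are at least $\alpha/2$ apart. Consider two distinct good words of the same length $n$. Let $r$ be the first position at which they differ, counting from $0$. One of them has a letter $j<m$ there. Along the other word, the coordinate $z_{j,r}$ stays zero.

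Along the first word, the $e_{j,r}$ component of $G$ equals $\nu$ at position $r$. It equals $\nu/m$ until $j$ is next drawn, $\nu/m-\nu$ at that draw, and zero afterwards. All its partial sums from position $r$ are therefore at least $\nu/m$.

If $n=r+1$, then (3.2) gives $|z_{j,r}|=\alpha\lambda\nu\ge c_4\alpha\nu^2$. Now let $n\ge r+2$. By (3.2) and (4.2), each $e_{j,r}$ component of $P$ is minus the preceding component of $G$, up to $O(\alpha\nu)$. Hence

$$|z_{j,r}|\ge\alpha\big(\nu/m-O(N\alpha\nu)\big)\ge\alpha\nu/(2m).$$

Since $\alpha\nu^2=\nu^{5/2}$, the balls of radius $\nu^3$ around the points $\xi_h$ are disjoint for large $N$.

**Step 5: fitting the functions.** In local coordinates, add to $F_j$ the function

$$R_j(\xi)=\tau x\,\psi\Big(\frac{2\xi}{\bar\alpha}\Big)+\nu\sum_{n=0}^Nz_{j,n}\,\psi\Big(\frac{2(\xi+n\alpha e_x)}{\alpha}\Big)+\sum_{h\text{ good}}u_{j,h}(y-y_h)\,\psi\Big(\frac{\xi-\xi_h}{\nu^3}\Big),$$

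where $y_h$ is the $y$-coordinate of $\xi_h$. Within each sum the supports have disjoint interiors, and (4.1) holds.

The three parts have Hessians $O(\alpha)$, $O(\nu/\alpha)$ and $O(N\nu)$. Thus $R_j$ tends to zero together with its first two derivatives. It is supported in $\|\xi\|\le\bar\alpha/2$, and the two sums have values $o(\alpha^2)$ everywhere. By Lemma 4.1, the resulting problem lies in $\mathcal P(L,\Omega_0,\zeta,\Delta)$. Its initial error is $\Delta$.

**Step 6: the line search follows the prescription.** Step 1 is unaffected by the perturbation. The earlier iterates lie outside its support, and $R_j(0)=0$. An earlier trial with $j\ge2$ that meets the support must achieve a decrease of at least a constant times $g^2$, whereas the perturbation is $o(g^2)$.

Now draw sample $j$ at $\xi_h$ and consider a trial step $\alpha'\ge\alpha$. By (4.5), $A_j$ is constant along $P$. The trial point has $x<0$, and there $\tau x\psi\ge\tau x$. Therefore

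$$F_j(\xi_h)-F_j(\xi_h+\alpha'P)\le(1+o(1))\,\tau\alpha'.$$

For $\alpha'=\alpha$ the decrease equals $(1+o(1))\eta_2\alpha^2/\sqrt t$, so (2.4) holds. For $\alpha'\ge\alpha/t$ the required decrease is at least $(1-o(1))\tau\alpha'/\sqrt t$, so (2.4) fails. The search returns exactly $\alpha$.

The $N$ samples drawn after arrival are independent and uniform, so they form a good word with probability at least $1-1/N$. On that event $\|\omega_s\|\ge\rho/2$ for all $s\le N$. Lemma 4.1 gives

$$F(\omega_s)-F_*\ge\frac{\zeta^2}{10\,\ell S^2},\tag{4.6}$$

and $\log S=O(\log^2N)$ completes the proof. ∎

Theorems 3.1 and 4.1 together give the sharp rate.

**Corollary 4.1** *Let $b=1$, $m\ge3$, $\mu_1+\mu_2>1$, $L,\zeta,\Delta>0$ and $\Omega\ge\Omega_0$, and suppose (3.4) holds. Then, as $s\to\infty$,*

$$\sup_{\mathcal P(L,\Omega,\zeta,\Delta)}E[F(\omega_s)-F_*]=\exp\big(-\Theta(\log^2s)\big).$$

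*The worst-case number of iterations needed for expected error $\varepsilon$ is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$.*

### Test model 2

For larger batches we record the history in the lengths of the steps.

**Theorem 4.2** *Let $1\le b<m$ and $\mu_1,\mu_2>0$. There are $L$ and $\Omega$, depending only on $m,b,t$, with the following property. For every $\bar\alpha\in(0,1]$ and every $N$, some problem on $\mathbb R^2$ satisfying Assumptions 3.1 and 3.2 has*

$$F(\omega_s)-F_*\ge\tfrac12\,[F(\omega_0)-F_*]>0,\qquad s\le N,$$

*for every sequence of batches. None of these iterations takes a null step. In particular, (1.2) is false.*

*Proof* Take $\ell=r_0/16$, $\rho=1$ and $\omega_0=e_x$. Start from $F_i=\Phi+gSv_iy$, where $v_1=m-1$ and $v_i=-1$ for $i\ge2$. The first step leads to $\omega^\circ=\omega_0-\bar\alpha ge_x$. In local coordinates there, the losses are $A_i=x+Sv_iy$. The batch mean $v_C$ equals $(m-b)/b$ if $1\in C$ and $-1$ otherwise, so it is never zero. We keep $N$ fixed and let $S\to\infty$.

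**Step 1: an ideal tree.** Number the batches $C^1,\dots,C^M$. Let $\Lambda=\{t^j:j\in\mathbb Z\}\cup\{0\}$, and fix a power $q$ of $t$ with $q<1-t$. For $k<k'$, the difference $q^k-q^{k'}$ lies in $(tq^k,q^k)$ and hence outside $\Lambda$. So there is $d\in(0,1)$, depending only on $t$ and $M$, such that for $1\le k,k'\le M$:

- every nonzero difference $q^k-q^{k'}$ is more than $4d$ away from $\Lambda$;
- every $q^k$ is more than $4d$ away from the other points of $\Lambda$.

Let $\theta\le\min\{d/16,\eta_1\}$ be a small power of $t$, and put $a_n=\bar\alpha\theta^{n+1}$. For words $h$ over $\{1,\dots,M\}$ of length $n<N$, define $X_\emptyset=0$ and $X_{hk}=X_h-a_nq^ke_x$. For each node $hk$, add to $F_i$ the well

$$-\mathbf 1_{i\in C^k}\Big(1+\frac1{2b}\Big)\eta_2(a_nq^k)^2\,\psi\Big(\frac{\xi-X_{hk}}{da_n}\Big).$$

Wells of siblings have disjoint supports. All wells of proper descendants of $hk$ lie within $4\theta a_n\le da_n/4$ of $X_{hk}$, where the well of $hk$ is constant. Thus the sum of the wells has Hessian at most an absolute constant times $d^{-2}$. Its gradient is at most $1/40$ for small $\theta$, and it is constant near every node.

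Run the test (2.4) on the wells alone, from $X_h$, with direction $-e_x$, batch $C^k$ and $\|G\|=1$. The wells of $h$ and its ancestors cannot contribute a decrease. By the first property of $d$, no trial point meets the well of a sibling of any of these nodes. By the second, a trial point meets the well of a child $hk'$ only when $\alpha'=a_nq^{k'}$. The decrease is then

$$\frac{|C^k\cap C^{k'}|}{b}\Big(1+\frac1{2b}\Big)\eta_2\alpha'^2 .$$

This exceeds the required decrease $\eta_2\alpha'^2$ if $k'=k$ and falls short of it otherwise. So the search returns $a_nq^k$, and the finitely many inequalities that determine this are strict.

**Step 2: cancelling the affine parts.** Define actual nodes by $\xi_\emptyset=0$ and $\xi_{hk}=\xi_h+a_nq^kP$. At each node, and for each of the two values of $v_C$, we choose an estimator $G=(1,w)$ whose direction satisfies

$$P_x+Sv_CP_y=0.\tag{4.7}$$

We show by induction that this can be done with $w\to0$ as $S\to\infty$. Suppose $G^-\to e_x$ and $P^-\to-e_x$. For fixed $w\ne0$, Lemma 3.1 shows that $P_y$ tends to $-\lambda w$ with $\lambda>0$. Hence $P_y+P_x/(Sv_C)$ changes sign on any fixed interval $[-w_0,w_0]$ once $S$ is large. A root of least modulus therefore tends to zero. Then $G\to e_x$ and $P\to-e_x$, which continues the induction. In particular $\xi_h\to X_h$.

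Let $w'$ be the root for batches containing 1, and let $w''$ be the other root. Put $w_i=w''$ for $i\ge2$ and $w_1=bw'-(b-1)w''$. The prescription

$$\nabla F_i(\xi_h)=T_i-\bar T+(1,w_i)$$

produces the chosen estimator for every batch. By induction it has the form $\nabla A_i+u_{i,h}e_y$ with $u_{i,h}\to0$.

To realize it, add the terms $u_{i,h}(y-y_h)\psi((\xi-\xi_h)/r)$, where $r>0$ is small and independent of $S$. Their supports are disjoint, and they tend to zero with their first two derivatives. By (4.7), the affine parts do not affect the test. The strict inequalities of Step 1 therefore persist for large $S$, and the algorithm follows the tree.

The perturbations vanish at $\omega_0$ and $\omega^\circ$, so the first step is unchanged. Smoothness follows from the Hessian bounds, and Lemma 4.1 gives Assumption 3.2. All the iterates stay within $2g$ of $\omega_0$, in a region where $\|\nabla F\|\le2g$. Hence $F(\omega_s)\ge\ell/2-4\ell^2\ge F(\omega_0)/2$. ∎

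**Remark 4.1** In both models, the ratios $\|P_s\|/\|G_s\|$ tend to 1 uniformly along the prescribed histories. Thus, for any $\sigma_1+\sigma_2<1$, the accepted steps also satisfy (2.5), whichever batch is drawn next. Imposing that condition leaves Theorems 4.1 and 4.2 valid.

### Algorithm comparison

**Theorem 4.3** *Replace (2.2) by $P_s=-G_s$ in Algorithm 1. Let $b=1$, $m\ge3$, $\bar\alpha\in(0,1]$ and $L,\zeta,\Delta>0$. There is $c''>0$ such that, for every large $N$, some problem in $\mathcal P(L,\Omega_0,\zeta,\Delta)$ satisfies $\min_{s\le N}[F(\omega_s)-F_*]\ge c''N^{-32}$ almost surely.*

*Proof* Repeat the proof of Theorem 4.1, declaring all words good and taking $S=2m\nu^{-4}$. Equation (4.5) is solved by $w=-mG_x/S$ for $j=1$ and by $w=0$ otherwise, so $|w|\le\nu^4$. The quantity $\bar T_y$ is a convex combination of zero and earlier values of $w$. Hence (4.4) again gives $|u_{j,h}|\le2(n+1)\nu^4$.

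In Step 4, the identity $P=-G$ directly gives $|z_{j,r}|\ge\alpha\nu/m$. Steps 1, 5 and 6 are unchanged. Since $S=O(N^{16})$, the claim follows from (4.6). ∎

We have not optimized the exponent 32. Under (3.4), Theorem 3.1 beats every power of $1/s$ on the same class with the same line search. In this setting the conjugate terms therefore give a superpolynomial improvement in the worst case.

## 5 Conclusion

The linear rate (1.2) fails for SATCG at every batch size below the full batch. With a small first trial step, the method instead satisfies the bound $\exp(-c\log^2s)$. Under the hypotheses of Corollary 4.1, only the constant $c$ can be improved. The line search causes the loss of linear convergence, and the three-term direction recovers part of it.

The matching lower bound is proved only for $b=1$. Theorem 4.2 covers larger batches, but it lets $\zeta^2/\Delta$ grow with $N$, so the sharp rate for $b\ge2$ at fixed $\zeta$ and $\Delta$ remains open. Our examples also depend on the horizon. They do not decide whether each fixed finite-dimensional problem eventually has a linear rate of its own.
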